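# Optimal Debiasing of Sketches: An Oracle Complexity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap and extrapolation methods debias a sketched computation by rerunning it a few times as a black box. We determine the best accuracy that any such method can reach. Let $A$ have $r$ columns, let the sketch have $s\ge r$ rows, and let $f$ be a functional of Hölder smoothness $\beta$. Over all oblivious sketches and all adaptive randomized procedures that evaluate $f$ at $N$ points, the minimax error for $f(A^\top A)$ is of order
$$s^{-1/2}+(r/s)^{\min(N,\beta/2)}.$$
The same formula holds when derivatives are available, with each entire derivative tensor counting as one evaluation. Linear aggregation attains this rate. We prove $L_p$ risk bounds for it and for the empirical bootstrap under general i.i.d. sketches, including row sampling, by using the Kadison–Singer theorem in place of Gaussian concentration. For ridge regression itself, no data-independent linear combination of $N$ sketched solves improves on $s^{-1/2}+(r/s)^N$.

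## 1 Introduction

Many computations use a tall matrix $A\in\mathbb R^{n\times r}$ only through its Gram matrix $\Sigma=A^\top A$. Ridge regression is the standard example, once the response is appended as a column. A random sketch $S\in\mathbb R^{s\times n}$ with $s\ll n$ makes such a computation cheap. Running it on $SA$ replaces the target $f(\Sigma)$ by $f(\hat\Sigma_s)$, where $\hat\Sigma_s=(SA)^\top SA$. For nonlinear $f$ this creates a bias of order $r/s$, which exceeds the random error $s^{-1/2}$ as soon as $r\gg\sqrt s$.

Liu and Schäfer (2026) reduce this bias in ridge regression by running the solver $N$ times and combining the outputs linearly. They study an iterative bootstrap and an aggregation over sketch sizes. Neither method looks inside the solver.

This work finds the optimal tradeoff between dimension, sketch size and number of solves for all methods of this kind. Each solve gains a factor $r/s$, and in the worst case no method gains more.

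### 1.1 Motivation

For $N$ solves and a Gaussian sketch, Liu and Schäfer prove the risk bound $s^{-1/2}+(r/s)^{(N+1)/2}$. They leave three problems open: risk bounds for non-Gaussian sketches, an analysis of the bootstrap for discrete sketches, and matching lower bounds.

Classical minimax theory cannot settle the third problem, because it gives the statistician all of $f$ for free. Koltchinskii and Li (2023) describe functional estimation as choosing finitely many data-dependent points and using the values of $f$, and possibly its derivatives, at those points. To our knowledge, no existing lower bound for this problem depends on the number of points.

Such a bound must exclude much more than resampling. A procedure may choose its points adaptively, combine the answers nonlinearly, and extract many bits from one exact real number. A derivative of order $a$ gives it about $r^{2a}$ such numbers at once.

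We measure risk, since bias alone is not a meaningful criterion here. Evaluating one randomly chosen term of an extrapolation formula, suitably reweighted, reproduces its bias with a single solve and a large variance.

### 1.2 Related work

Koltchinskii and Zhilova (2021) analyze the parametric bootstrap in normal models. Koltchinskii (2025) proves that $s^{-1/2}+(r/s)^{\beta/2}$ is the minimax rate for known functionals of a Gaussian covariance. He attains it by linear aggregation with $\lceil\beta\rceil-1$ evaluations. The Taylor estimators of Zhou et al. (2021), Koltchinskii and Li (2023), and Chang and Kuchibhotla (2026) allow non-Gaussian data and use derivatives up to order $\lceil\beta\rceil-1$. We show that $\lceil\beta/2\rceil$ evaluations, or derivatives up to order $\lceil\beta/2\rceil-1$ at one point, are necessary and sufficient to attain that rate for all $r\le s$. Koltchinskii and Li also identify the lack of concentration inequalities as an obstacle to extending aggregation and the bootstrap to further models.

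In fixed dimension, gaining a factor $1/s$ per correction is classical (Hall and Martin, 1988; see also Jiao and Han, 2020). Lin et al. (2024) study the jackknife for high-dimensional Z-estimators. Our bootstrap calculation uses the partition-lattice description of resampling due to Schäfer (2024), in the form of an ancestral chain (Kingman, 1982).

Oracle models, and the use of Gaussian priors against adaptive linear measurements, come from information-based complexity (Traub et al., 1988). A separate literature corrects sketches using the specific structure of matrix inversion (Dereziński et al., 2020, 2021; Niu et al., 2026). Those corrections are not black-box methods, and our lower bounds do not restrict them.

### 1.3 Notation

**Matrices and vectors.** $\mathbb S^r$ is the space of symmetric $r\times r$ matrices with the operator norm $\|\cdot\|$. Euclidean norms are written $|\cdot|$. The norm of a multilinear form $M$ is the supremum of $|M|$ over unit arguments, and $M[X^k]=M[X,\dots,X]$. The $L_p$ norm of a random matrix is the $L_p$ norm of its operator norm.

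**Asymptotic notation.** Unless called absolute, the constants in $\lesssim$ and $\asymp$ may depend on $N$, $\beta$, $p$ and the fixed tuning constants of an estimator. They never depend on $n$, $r$ or $s$.

### 1.4 Outline and contributions

1. Section 2 gives the minimax rate for every oracle budget. Its lower bound applies to any statistical experiment that satisfies a Fano condition.
2. Section 3 proves bias and $L_p$ bounds for linear aggregation, the empirical bootstrap and a new derivative-based estimator, under general i.i.d. sketches.
3. Section 4 gives matching upper and lower bounds for sketched ridge regression.

Together these results address the three problems above. The proofs are in the appendices.

## 2 Debiasing as an Oracle Problem

### 2.1 Black-box procedures

Fix $\beta>1$ and put $K=\lceil\beta\rceil-1$. For a normed space $E$, let $\mathcal F_\beta(E)$ consist of the functions $f:E\to\mathbb R$ such that, for all $X,Y\in E$,
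$$\|D^jf(X)\|\le1\quad(0\le j\le K),\qquad \|D^Kf(X)-D^Kf(Y)\|\le\|X-Y\|^{\beta-K}.$$
Write $\mathcal F_\beta=\mathcal F_\beta(\mathbb S^r)$.

A *call of order $a$* at $X$ returns $f(X),Df(X),\dots,D^af(X)$ exactly and costs $a+1$. For $\mathcal F_\beta$ we allow $a\le K$. An ordinary evaluation has order zero and costs one.

An *oblivious sketch* specifies, for each $n$, a law of $S\in\mathbb R^{s\times n}$ that does not depend on $A$. A *procedure with budget $N$* sees $S$ and $SA$, makes calls of total cost at most $N$, and returns a number $\hat T$. It may randomize, and it may choose the points and the orders adaptively. Its rules are arbitrary measurable functions, defined for all possible answers. Set
$$\mathcal R_p(\mathcal F;r,s,N)=\inf_{\text{sketch, procedure}}\ \sup_{n,\ \|A\|\le1,\ f\in\mathcal F}\|\hat T-f(A^\top A)\|_{L_p}.$$

### 2.2 The minimax rate

**Theorem 2.1.** For $\beta>1$, $N\ge1$, $1\le p<\infty$ and $1\le r\le s$,
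$$\mathcal R_p(\mathcal F_\beta;r,s,N)\asymp\frac1{\sqrt s}+\Big(\frac rs\Big)^{\min(N,\beta/2)}.$$
For any prescribed orders $a_1,\dots,a_m\le K$ with $\sum_j(a_j+1)=N$, this rate is attained by a Gaussian sketch and nonadaptive calls of those orders at positive semidefinite matrices.

The last statement shows that the cost $a+1$ is intrinsic. A full gradient, Hessian or higher derivative is worth exactly one additional function value.

**Corollary 2.2.** Let $r\asymp s^\alpha$ with $0<\alpha<1$, and let $\beta\ge1/(1-\alpha)$. Risk $O(s^{-1/2})$ is attainable if and only if $N\ge\frac1{2(1-\alpha)}$.

For $\alpha=0.9$, five evaluations are necessary and sufficient. The earlier bounds require nine.

For analytic functionals the budget may grow. Let $\mathcal A$ be the class of real polynomials on $\mathbb S^r$, of any degree, that are bounded by one on the complex symmetric matrices of norm at most $3$. Calls of every order are allowed.

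**Theorem 2.3.** There are absolute constants $c,C>0$ such that, for all $N\ge1$ and $1\le r\le s$,
$$c\Big[\frac1{\sqrt s}+\Big(\frac{cr}s\Big)^N\Big]\le\mathcal R_2(\mathcal A;r,s,N)\le\frac{C^N}{\sqrt s}+\Big(\frac{Cr}s\Big)^N.$$

Thus, if $r/s$ and $\varepsilon$ are below a small absolute constant and $\varepsilon\ge s^{-1/3}$, the budget needed for error $\varepsilon$ is of order $\lceil\log(1/\varepsilon)/\log(s/r)\rceil$. This includes sketches of size proportional to $r$.

### 2.3 A lower bound for general experiments

The dependence on $N$ comes from a statement that does not mention sketches.

**Theorem 2.4.** There are absolute constants $D_0,c>0$ with the following property. Let $E$ be a Euclidean space of dimension $D\ge\max(D_0,N)$. Let $\Theta$ be a finite subset of its unit ball, with at least $e^{D/8}/2$ points and pairwise distances at least $2\rho$. Suppose that an observation $Y\sim P_\theta$ has mutual information $I(\theta;Y)\le D/200$ when $\theta$ is uniform on $\Theta$.

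Then for every procedure with budget $N$ that observes $Y$, there are $\theta\in\Theta$ and $f$ with $\mathbb P_\theta(|\hat T-f(\theta)|\ge\eta)\ge0.4$, in each of the following cases:

(a) $f\in\mathcal F_\beta(E)$ and $\eta=c_{\beta,N}\,\rho^{\min(2N,\beta)}$;

(b) $f$ is a real polynomial with $|f(y+iy')|\le1$ for $|y|,|y'|\le3$, and $\eta=(c\rho^2)^N$.

The hard functional contains a term $\varphi(|y-\theta|^2)$, where $\varphi$ is a random polynomial of degree $N$ in one variable. A call of order $a$ reveals only $a+1$ numbers about $\varphi$. If all calls are at distance at least $\rho$ from $\theta$, then $\varphi(0)$ remains uncertain at scale $\rho^{2N}$.

On its own this construction fails, because one gradient points directly at $\theta$. We therefore add a Gaussian polynomial with dimension-free derivative bounds. It hides $\theta$ even from a procedure that knows the whole functional.

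## 3 Linear Aggregation and Iterative Bootstrap for General Sketches

Let the rows of $SA$ be $z_i^\top/\sqrt s$, where the $z_i$ are i.i.d. copies of $z$, $\mathbb Ezz^\top=\Sigma$ and $\|\Sigma\|\le1$. Assume $s\ge N$. For $w\in\mathbb R^s$, write $\hat\Sigma(w)=\sum_iw_iz_iz_i^\top$. We consider three estimators with budget $N$.

**Linear aggregation.** Choose distinct sizes $s_1,\dots,s_N\in[s/c_0,s]$, and let $\hat\Sigma_{s_j}$ be the average of $s_j$ of the matrices $z_iz_i^\top$. Put
$$\hat T=\sum_{j=1}^NC_jf(\hat\Sigma_{s_j}),\qquad C_j=\prod_{i\ne j}\frac{s_j}{s_j-s_i},$$
and assume $\sum_j|C_j|\le c_0$ for a fixed constant $c_0$. By Lagrange interpolation, $\sum_jC_j=1$ and $\sum_jC_js_j^{-k}=0$ for $1\le k<N$.

**Empirical bootstrap.** Generation 1 is the original sample. Generation $j+1$ consists of $s$ draws with replacement from generation $j$. If $\hat\Sigma^{(j)}$ is the second-moment matrix of generation $j$, put
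$$\hat T=\sum_{j=1}^N(-1)^{j+1}\binom Njf(\hat\Sigma^{(j)}).$$
This uses one resampling path, with no further averaging.

**Hermite aggregation.** Sample size is discrete, so it cannot be differentiated. We replace it by a smooth curve of weights. Let $v_b(1)=2b/(N(N+1))$ for $1\le b\le N$, and define $v(t)\in\mathbb R^N$ by
$$\sum_bv_b(t)=1,\qquad\sum_bv_b(t)^k=t\sum_bv_b(1)^k\quad(2\le k\le N).\tag{1}$$
The Jacobian at $v(1)$ is a rescaled Vandermonde matrix. Hence (1) has a smooth positive solution on an interval around $1$ that depends only on $N$.

Form $N$ blocks of $h=\lfloor s/N\rfloor$ rows. Give the rows of block $b$ the weight $w_i(t)=v_b(t)/h$, and give unused rows weight zero. Fix distinct nodes $t_1,\dots,t_m$ in the interval and orders $a_j\le K$ with $\sum_j(a_j+1)=N$. Let $\mathcal Lg$ be the value at $0$ of the polynomial of degree less than $N$ that matches $g,\dots,g^{(a_j)}$ at each $t_j$. Put
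$$\hat T=\mathcal L\big[t\mapsto f(\hat\Sigma(w(t)))\big].$$
By the chain rule, this takes one call of order $a_j$ at each node.

For example, let $\hat\Sigma'$ and $\hat\Sigma''$ be the two half-sample matrices. One call of order one gives
$$\hat T=f(X)-\tfrac56Df(X)[\hat\Sigma''-\hat\Sigma'],\qquad X=\tfrac13\hat\Sigma'+\tfrac23\hat\Sigma''.$$

We only need an expansion of $f$ at $\Sigma$.

**Assumption 1.** There are symmetric $l$-linear forms $M_l$ with $\|M_l\|\le1$ such that the remainder
$$R(X)=f(X)-f(\Sigma)-\sum_{l=1}^KM_l[(X-\Sigma)^l]$$
satisfies $\|D^aR(X)\|\le L\|X-\Sigma\|^{\beta-a}$ for all $X\succeq0$ and all $a$ up to the largest order called.

By Taylor's theorem, every $f\in\mathcal F_\beta$ satisfies this with $L=1$. For $p\ge2$, the sketch enters through three quantities:
$$\nu=1\vee\sup_{|u|=1}\big\|\langle z,u\rangle^2(1+|z|^2/s)^K\big\|_{L_p},\qquad\mu=1\vee\max_{1\le j\le K}\big\|\mathbb E|z|^{2j}zz^\top\big\|^{1/j},\qquad\delta=\|\hat\Sigma_s-\Sigma\|_{L_{p\beta}}.$$

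**Theorem 3.1.** Suppose that Assumption 1 holds, $\mu\le s$ and $\delta\le1$. Then linear and Hermite aggregation satisfy
$$|\mathbb E\hat T-f(\Sigma)|\lesssim\Big(\frac\mu s\Big)^N+L\delta^\beta,\qquad\|\hat T-\mathbb E\hat T\|_{L_p}\lesssim\frac\nu{\sqrt s}+L\delta^\beta.$$
The same holds for the empirical bootstrap, with $\delta\log(es)$ in place of $\delta$ in the hypothesis and the conclusion.

Standard covariance bounds (Vershynin, 2018, Theorems 4.6.1 and 5.4.1) give the following values.

- For sketches with bounded sub-Gaussian norm and $r\le s$, we have $\nu\lesssim1$, $\mu\lesssim r$ and $\delta\lesssim\sqrt{r/s}$.
- If $|z|^2\le B$ with $1\le B\le s/\log(2r)$, then $\nu\lesssim1\vee\sup_{|u|=1}\|\langle z,u\rangle^2\|_{L_p}$, $\mu\le B$ and $\delta\lesssim\sqrt{B\log(2r)/s}$. Leverage score sampling has $B=r$.

Linear aggregation is therefore minimax optimal for every sub-Gaussian sketch. So is the empirical bootstrap when $\beta>2N$ and $s/r$ exceeds a suitable power of $\log s$.

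The proof uses no Poincaré inequality. It rests on the following bound, which gains a full factor of the dimension over the trivial estimate $|M[(zz^\top)^k]|\le|z|^{2k}$.

**Lemma 3.2.** For every $k$-linear form $M$ on $\mathbb S^r$ with $\|M\|\le1$, every random vector $z$ and every $1\le q<\infty$,
$$\big\|M[(zz^\top)^k]\big\|_{L_q}\le2\cdot4^k\sup_{|u|=1}\big\||z|^{2k-2}\langle z,u\rangle^2\big\|_{L_q}.$$

For $k=2$ this follows, up to the constant, from the noncommutative Grothendieck inequality (Pisier, 1978). For general $k$ we derive it from the solution of the Kadison–Singer problem.

Liu and Schäfer observe experimentally that debiasing multiplies the variance by a constant factor. Asymptotically, this can be avoided without extra calls.

**Corollary 3.3.** Consider sketches with bounded sub-Gaussian norm and $f\in\mathcal F_\beta$, and suppose that $\sqrt s\,(r/s)^{\min(N,\beta/2)}\to0$. Use linear aggregation with $s_j=\lfloor s/\lambda^{j-1}\rfloor$, where $\lambda\to\infty$ slowly enough. Then
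$$\sqrt s\,\big\|\hat T-f(\Sigma)-Df(\Sigma)[\hat\Sigma_s-\Sigma]\big\|_{L_2}\to0.$$

## 4 Sharp Bounds for Sketched Ridge Regression

Let $b\ne0$, $\gamma>0$, $H=A^\top A+\gamma I$ and $x^*=H^{-1}A^\top b$. The classic and Hessian sketch solutions are
$$\hat x_c(S,\gamma)=(A^\top S^\top SA+\gamma I)^{-1}A^\top S^\top Sb,\qquad\hat x_h(S,\gamma)=(A^\top S^\top SA+\gamma I)^{-1}A^\top b.$$
Suppose that the rows $(\tilde a^\top,\tilde b)$ of $\sqrt s\,S[A\ b]$ are i.i.d. with second moment $[A\ b]^\top[A\ b]$. Define $\nu,\mu,\delta$ from the vector
$$z=\frac1{\sqrt2}\Big(H^{-1/2}\tilde a,\ \frac{\tilde b-\tilde a^\top x^*}{|b|}\Big).$$
For the Hessian sketch, omit $\tilde b$ and the last coordinate of $z$.

**Theorem 4.1.** Let $\hat x$ be the linear aggregation of $N$ classic or $N$ Hessian sketch solutions. Let $\beta\ge2$ be any integer, and suppose that $\mu\le s$ and $\delta\le1$. For every unit vector $u$, the error $\zeta=\langle u,H^{1/2}(\hat x-x^*)\rangle/|b|$ satisfies
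$$|\mathbb E\zeta|\lesssim\Big(\frac\mu s\Big)^N+\frac{\|H\|}\gamma\delta^\beta,\qquad\|\zeta-\mathbb E\zeta\|_{L_p}\lesssim\frac\nu{\sqrt s}+\frac{\|H\|}\gamma\delta^\beta.$$
The constants do not depend on $A$, $b$ or $\gamma$. The same holds for the empirical bootstrap with $\delta\log(es)$ in place of $\delta$.

The conditioning affects only a term whose exponent is arbitrary. For Gaussian sketches, put $d_\gamma=1+\operatorname{tr}(A^\top AH^{-1})$. When $d_\gamma\le s$, we have $\nu\lesssim1$, $\mu\lesssim d_\gamma$ and $\delta\lesssim\sqrt{d_\gamma/s}$ (Koltchinskii and Lounici, 2017).

For sampling by the leverage scores of $A$, or of $[A\ b]$ in the classic case, we have $|z|^2\le r+1$. With $\beta=4N$ and bounded $\|H\|/\gamma$, the aggregation bias is $O((r/s)^N)$ once $s\gtrsim r\log^2(2r)$. The corresponding bound of Liu and Schäfer is $(\kappa\sqrt{r/s})^{N+1}$, where $\kappa$ can be of order $r/\log r$.

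The hard functionals in Section 2 are not ridge solutions, so we give a separate lower bound. An *oblivious $N$-solve scheme* draws $(S_j,\gamma_j,C_j)_{j\le N}$ from any joint law that depends on $(A,b)$ only through the dimensions. Each $S_j$ has at most $s$ rows, $\gamma_j>0$ and $C_j\in\mathbb R$. The scheme returns $\sum_jC_j\hat x_c(S_j,\gamma_j)$ or $\sum_jC_j\hat x_h(S_j,\gamma_j)$. For oblivious sketches this covers linear aggregation and both the parametric and the empirical bootstrap. The coefficients need not be bounded.

**Theorem 4.2.** Let $\gamma=1$ and $1\le r\le s$. For every oblivious $N$-solve scheme $\hat x$, there are $n$, $A$ and $b$ with $\|A\|\le2$ and $|b|\le2$ such that
$$\mathbb E|\langle\hat x-x^*,e_1\rangle|\gtrsim\frac1{\sqrt s}+\Big(\frac rs\Big)^N.$$

When $r/s$ is below a small constant, Theorem 4.1 with $\beta=2N$ shows that Gaussian linear aggregation matches this bound.

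## 5 Conclusions and Open Questions

Black-box debiasing gains one factor of $r/s$ per evaluation or derivative, until it reaches the limit set by smoothness or sampling noise. Adaptivity, nonlinear postprocessing and the choice of oblivious sketch do not improve this rate.

We do not know the sharp dependence on $N$ of the $s^{-1/2}$ term in Theorem 2.3, or the sharp logarithmic factor for the bootstrap. Our sketching lower bounds assume obliviousness. Exact leverage scores carry additional information about $A$, and it is open whether a black-box procedure can exploit it.

## A Organization of the appendices

Appendix B proves the lower bounds of Section 2. Appendix C proves Lemma 3.2 and applies it to polynomials of weighted sample covariances. Appendix D proves the general upper bounds. Appendix E treats ridge regression.

## B Proof of Theorem 2.4 and the lower bounds in Theorems 2.1 and 2.3

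### B.1 Proof of Theorem 2.4

Note that $\rho\le1$. Say that a run is *far* if every called point is at distance at least $\rho$ from $\theta$.

**Step 1: localization.** Let $\theta$ be uniform on $\Theta$. Suppose that the called points are determined by independent randomness and a variable $W$ with $I(\theta;W)\le D/100$.

The elements of $\Theta$ at distance less than $\rho$ from some called point form a list of size at most $N$. If $W$ were independent of $\theta$, this list would contain $\theta$ with probability at most $N/|\Theta|$. The data processing inequality, applied to this event, gives
$$\mathbb P(\text{not far})\le\frac{D/100+\log2}{\log(|\Theta|/N)}\le\frac{D/100+\log2}{D/8-\log(2D)}\le0.1\tag{2}$$
when $D_0$ is large enough.

**Step 2: the prior.** Let $\varphi(t)=\sum_{j=0}^Ng_jt^j$ with i.i.d. standard normal coefficients. Since $|y-\theta|^2=|y|^2-2\langle\theta,y\rangle+|\theta|^2$, we can write
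$$\varphi(|y-\theta|^2)=\sum_{k+l\le N}c_{kl}|y|^{2k}\langle\theta,y\rangle^l,\qquad\sum_{k,l}|c_{kl}|\le4^N\sum_j|g_j|.$$
Let $G_{kl}$ be independent standard Gaussian tensors in $E^{\otimes l}$, and take $g$, $G$ and $(\theta,Y)$ independent. With $\varepsilon=4^{-N}/(10(N+1))$, define
$$Z_{kl}=\varepsilon c_{kl}\theta^{\otimes l}+D^{-1/2}G_{kl},\qquad F(y)=\sum_{k+l\le N}|y|^{2k}\langle Z_{kl},y^{\otimes l}\rangle.$$
Then
$$F(y)=\varepsilon\varphi(|y-\theta|^2)+F_0(y),\tag{3}$$
where $F_0$ depends only on $G$.

**Step 3: smoothness.** The unit sphere of $E$ has a $1/2$-net of size at most $5^D$. The multilinear norm of $G_{kl}$ is at most $2^l$ times its largest absolute value on the product of $l$ such nets. Hence
$$\mathbb E\|G_{kl}\|\le2^l\sqrt{2\log(2\cdot5^{Dl})}.$$
By Markov's inequality, $\sum_{k,l}\|Z_{kl}\|\le C^N$ with probability at least $0.9$, where $C$ is absolute.

On this event, $f=F/L_0$ belongs to class (b) for $L_0=C_1^N$, with $C_1$ absolute. For class (a), take $f(y)=\chi(|y|^2)F(y)/L_0$, where $\chi$ is a fixed smooth function equal to one on $[0,1]$ and zero on $[2,\infty)$. On the support of the cutoff, all factors have dimension-free bounds on their derivatives of each order. So on the same event $f\in\mathcal F_\beta(E)$ for some $L_0=L_0(N,\beta)$.

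In both cases $f(\theta)=F(\theta)/L_0$. Run the procedure on this random $f$.

**Step 4: the functional hides $\theta$.** Comparing the conditional law of $Z$ with the law of $D^{-1/2}G$ gives
$$I(\theta;Z)\le I((\theta,g);Z)\le\frac D2\varepsilon^2\,\mathbb E\sum_{k,l}c_{kl}^2\le\frac D2\varepsilon^216^N(N+1)^2=\frac D{200}.$$
Given $\theta$, the variables $Y$ and $Z$ are independent. Thus $I(\theta;(Y,Z))\le D/100$. All oracle answers are determined by $Z$, so by (2) the run is far with probability at least $0.9$.

**Step 5: far calls leave $f(\theta)$ uncertain.** Condition on $\theta$, $Y$, $G$ and the randomness of the procedure. The vector $g$ is still standard normal. By (3), the answer to a call of order $a_j$ at $y_j$ is determined by
$$\varphi(t_j),\ \varphi'(t_j),\ \dots,\ \varphi^{(a_j)}(t_j),\qquad t_j=|y_j-\theta|^2.$$
Reveal these numbers as well. They are at most $N$ linear measurements of $g$, each chosen as a function of the previous ones. By induction on the measurements, the final conditional law of $g$ is Gaussian, and its covariance is the orthogonal projection onto their common kernel.

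That kernel contains the coefficient vector of
$$\omega(t)=\prod_j(t-t_j)^{a_j+1}.$$
This vector has Euclidean norm at most $\prod_j(1+t_j)^{a_j+1}$, and its constant coefficient is $\omega(0)$. On a far run, the conditional standard deviation of $g_0$ is therefore at least
$$\prod_j\Big(\frac{t_j}{1+t_j}\Big)^{a_j+1}\ge(\rho^2/2)^N.$$

The output $\hat T$, the number $F_0(\theta)$ and the event of being far are all determined by the conditioning, while $F(\theta)=\varepsilon g_0+F_0(\theta)$. A normal variable lies within $0.1$ standard deviations of any fixed point with probability less than $0.1$. Combining this with Steps 3 and 4, with probability at least $0.7$ the function $f$ is in the required class and
$$|\hat T-f(\theta)|\ge0.1\,\varepsilon L_0^{-1}(\rho^2/2)^N.$$
By averaging, some fixed admissible pair $(\theta,f)$ has this error with probability at least $0.7$. This proves (b), and it proves (a) when $2N\le\beta$.

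**Step 6: the case $\beta<2N$.** Let $\psi$ be smooth, with $\psi(0)=1$ and $\psi=0$ on $[1/2,\infty)$. Take
$$f(y)=\pm c_\beta\rho^\beta\psi(|y-\theta|^2/\rho^2)$$
with a uniform random sign. Its derivatives of order $j\le K+1$ are $O(c_\beta\rho^{\beta-j})$, so $f\in\mathcal F_\beta(E)$ for small $c_\beta$.

By (2) with $W=Y$, the run on the zero function is far with probability at least $0.9$. On that event, the runs on both signs coincide with it. The error is then at least $c_\beta\rho^\beta$ for one of the two signs. This gives probability at least $0.45$. ∎

### B.2 Reduction to Gaussian samples

Suppose that every procedure observing $s$ i.i.d. samples from $\mathcal N(0,\Sigma)$ has error at least $\eta$, with probability at least $0.4$, for some admissible $f$ and some $\Sigma$ with $\|\Sigma\|\le3/4$. We claim that $\mathcal R_1\ge\eta/6$.

Take $A=G\Sigma^{1/2}/\sqrt n$, where $G$ is an $n\times r$ standard Gaussian matrix and $n\ge s$. Factor the sketch as $S=BQ$, where $Q$ has $s$ orthonormal rows. The matrix $QG\Sigma^{1/2}$ has i.i.d. $\mathcal N(0,\Sigma)$ rows and is independent of $S$. Thus any procedure based on $(S,SA)$ is a randomized procedure based on $s$ Gaussian samples.

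Moreover, $\|A^\top A-\Sigma\|\le\|G^\top G/n-I\|\to0$ in probability as $n\to\infty$. Both function classes are uniformly Lipschitz on the unit ball, by Cauchy's estimate in the case of $\mathcal A$. For large $n$, the event
$$\|A\|\le1,\qquad|\hat T-f(A^\top A)|\ge\eta/2$$
therefore has probability at least $1/3$. Fixing a suitable value of $G$ proves the claim.

### B.3 The lower bounds

For the term $s^{-1/2}$, compare $\Sigma=I/2$ with $\Sigma=I/2+c\,e_1e_1^\top/\sqrt s$. For a small absolute $c$, Pinsker's inequality bounds the total variation distance between the sample laws by $0.2$. Use $f(X)=\frac12\sin X_{11}$ for $\mathcal F_\beta$ and $f(X)=X_{11}/3$ for $\mathcal A$. Le Cam's two-point argument gives an error of order $s^{-1/2}$ with probability at least $0.4$.

For the other term, give $\mathbb S^r$ the Euclidean norm $|X|=\|X\|_F/\sqrt r$, so that $D=r(r+1)/2$. Since $|X|\le\|X\|$, the classes in Theorem 2.4 are contained in $\mathcal F_\beta$ and $\mathcal A$ respectively.

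At least half of the $2^D$ symmetric sign matrices $W$ satisfy $\|W\|\le C\sqrt r$ (Vershynin, 2018, Section 4.4). By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most $2^De^{-D/8}$ sign matrices. Greedy selection thus yields at least $e^{D/8}/2$ matrices of norm at most $C\sqrt r$, with pairwise squared Frobenius distances at least $D$.

Let $\Theta$ consist of the corresponding matrices
$$\Sigma_W=I/2+cW/\sqrt s.$$
For a small absolute $c$, their spectra lie in $[1/4,3/4]$. They are $2\rho$-separated with $\rho^2=c^2r/(8s)$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$,
$$\mathrm{KL}\big(\mathcal N(0,\Sigma_W)^{\otimes s}\,\big\|\,\mathcal N(0,I/2)^{\otimes s}\big)\le2c^2r^2\le D/200.$$
This bounds the mutual information. Theorem 2.4 and Section B.2 now give both lower bounds when $D\ge\max(D_0,N)$.

Otherwise the term $s^{-1/2}$ already suffices. In Theorem 2.1, $r$ is then bounded in terms of $N$, and $\min(N,\beta/2)>1/2$. In Theorem 2.3, either $r$ is bounded by an absolute constant, or $N>r$ and $(cr/s)^N\le rc^r/s\le1/s$. ∎

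## C Polynomials of Weighted Sample Covariances

We use Corollary 1.5 of Marcus, Spielman and Srivastava (2015). It states that if $\sum_iv_iv_i^\top=I$ and $|v_i|^2\le\epsilon$, then for each integer $J\ge1$ the indices can be split into $J$ parts, each satisfying
$$\Big\|\sum_{i\in\text{part}}v_iv_i^\top\Big\|\le(J^{-1/2}+\epsilon^{1/2})^2.$$
By adding short vectors, the same holds when $\sum_iv_iv_i^\top\preceq I$.

**Proof of Lemma 3.2.** Let $U_i=u_iu_i^\top$ for finitely many unit vectors $u_i$. We first show that
$$\sum_i|M[U_i^k]|\le\Big\|\sum_iU_i\Big\|^k.\tag{4}$$
Take independent uniform signs $\epsilon_{i1},\dots,\epsilon_{i,k-1}$, and put $\epsilon_{ik}=\operatorname{sign}(M[U_i^k])\prod_{j<k}\epsilon_{ij}$. Only terms with equal indices survive in the expectation
$$\mathbb E\,M\Big[\sum_i\epsilon_{i1}U_i,\dots,\sum_i\epsilon_{ik}U_i\Big],$$
so it equals the left side of (4). Since $U_i\succeq0$, each argument has norm at most $\|\sum_iU_i\|$. This proves (4).

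Let $\lambda=\|\sum_iU_i\|\ge1$. Apply the partition theorem to the vectors $u_i/\sqrt\lambda$ with $J=\lceil\lambda\rceil\le2\lambda$. In each part, the sum of the $U_i$ has norm at most $4$. Applying (4) to each part gives
$$\sum_i|M[U_i^k]|\le2\cdot4^k\Big\|\sum_iU_i\Big\|.$$

By the law of large numbers, the same inequality holds with the sums replaced by integrals against any finite measure on the sphere. Assume that the right side of the lemma is finite, and let $g\ge0$ be a bounded random variable. Use the image of the measure $g|z|^{2k}\,d\mathbb P$ under $z\mapsto z/|z|$. We obtain
$$\mathbb E\,g\,|M[(zz^\top)^k]|\le2\cdot4^k\sup_{|u|=1}\mathbb E\,g\,|z|^{2k-2}\langle z,u\rangle^2.$$
Hölder's inequality and $L_q$ duality finish the proof. ∎

From now on, write $X_i=z_iz_i^\top$ and $\Delta(w)=\sum_iw_i(X_i-\Sigma)$. We record two standard facts.

First, for deterministic $w$,
$$\|\Delta(w)\|_{L_{p\beta}}\le2s\|w\|_\infty\delta.\tag{5}$$
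Indeed, Jensen's inequality bounds every subset sum of the $X_i-\Sigma$ by $s\delta$ in this norm. Every vector in $[0,1]^s$ is a convex combination of indicator vectors. Splitting $w$ into its positive and negative parts gives (5).

Second, let $F$ be a function of independent variables $\xi_i$, and let $F_i$ not depend on $\xi_i$. For $q\ge2$,
$$\|F-\mathbb EF\|_{L_q}^2\le C_q\sum_i\|F-F_i\|_{L_q}^2.\tag{6}$$
The $i$-th Doob martingale difference has norm at most $2\|F-F_i\|_{L_q}$, so this follows from the Burkholder and Minkowski inequalities.

For a partition $\pi$ of $\{1,\dots,l\}$ with $|\pi|$ blocks, put
$$c(\pi)=l-|\pi|,\qquad P_\pi(w)=\prod_{B\in\pi}\sum_iw_i^{|B|}.$$

**Lemma C.1.** Let $M$ be $l$-linear with $\|M\|\le1$ and $l\le K$. There are numbers $b_\pi$ with $|b_\pi|\lesssim\mu^{c(\pi)}$ such that, for all deterministic $w$,
$$\mathbb E\,M[\Delta(w)^l]=\sum_\pi b_\pi P_\pi(w).$$
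The sum runs over partitions without singletons.

*Proof.* The first cumulant of $\Delta(w)$ vanishes. For $k\ge2$, its $k$-th cumulant tensor is $\kappa_k\sum_iw_i^k$, where $\kappa_k$ is the $k$-th cumulant tensor of $X_1$. The moment-cumulant formula gives the expansion, with $b_\pi$ equal to the contraction of $M$ against $\bigotimes_{B\in\pi}\kappa_{|B|}$.

Expand these cumulants in moments. Then $b_\pi$ is a fixed integer combination of contractions of $M$ against $\bigotimes_{B\in\sigma}\mathbb EX_1^{\otimes|B|}$, where $\sigma$ refines $\pi$. By Lemma 3.2 with $q=1$, contracting $k$ slots against $\mathbb EX_1^{\otimes k}$ multiplies the norm of a form by at most $2\cdot4^k\mu^{k-1}$. Contracting one block at a time gives a bound of order $\mu^{c(\sigma)}\le\mu^{c(\pi)}$. ∎

**Lemma C.2.** Let $M$ be as in Lemma C.1. Let $w^1,\dots,w^l$ be random weight vectors, jointly independent of the data. Suppose that $\|sw_i^j\|_{L_{p\beta}}\lesssim1$ and $\|\Delta(w^j)\|_{L_{p\beta}}\lesssim1$ for all $i,j$. Then $F=M[\Delta(w^1),\dots,\Delta(w^l)]$ satisfies
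$$\big\|F-\mathbb E[F\mid w^1,\dots,w^l]\big\|_{L_p}\lesssim\nu/\sqrt s.$$

*Proof.* The matrix $\Delta_i(w)=\Delta(w)-w_iX_i$ does not depend on $z_i$. By Jensen's inequality,
$$\|\Delta_i(w^j)\|_{L_{p\beta}}\le\|\Delta(w^j)\|_{L_{p\beta}}+\|w^j_i\|_{L_{p\beta}}.$$
Let $F_i=M[\Delta_i(w^1),\dots,\Delta_i(w^l)]$. The difference $F-F_i$ is a sum over nonempty sets $J\subset\{1,\dots,l\}$. The term indexed by $J$ has $w_i^jX_i$ in the slots $j\in J$ and $\Delta_i(w^j)$ in the other slots.

Condition on everything except $z_i$, and apply Lemma 3.2 with $k=|J|$. Since $\||z|^{2k-2}\langle z,u\rangle^2\|_{L_p}\le s^{k-1}\nu$, the conditional $L_p$ norm of this term is at most a constant times
$$\frac\nu s\prod_{j\in J}|sw_i^j|\prod_{j\notin J}\|\Delta_i(w^j)\|.\tag{7}$$
There are $l<\beta$ random factors, so Hölder's inequality gives $\|F-F_i\|_{L_p}\lesssim\nu/s$. Apply (6) conditionally on the weights, and integrate using Minkowski's inequality in $L_{p/2}$. ∎

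## D Proof of Theorem 3.1, Corollary 3.3 and the upper bounds in Theorems 2.1 and 2.3

### D.1 Proof of Theorem 3.1

Each estimator is linear in $f$ and exact on constants. By Assumption 1, its error is the sum of a polynomial part and a remainder part.

**Linear aggregation.** By (5), the remainder part has $L_p$ norm $O(L\delta^\beta)$. By Lemma C.2, the polynomial part has fluctuations $O(\nu/\sqrt s)$.

Uniform weights on $s_j$ rows give $P_\pi=s_j^{-c(\pi)}$. In Lemma C.1, the coefficients $C_j$ therefore cancel every term with $c(\pi)<N$. Each remaining term is $O((\mu/s)^{c(\pi)})=O((\mu/s)^N)$.

**Hermite aggregation.** At the nodes, $w(t)$ and its derivatives of order at most $K$ have entries $O(1/s)$. The derivatives of positive order have entries summing to zero. Hence the $j$-th derivative of $\hat\Sigma(w(t))-\Sigma$ is $\Delta(w^{(j)}(t))$, and (5) bounds it by $O(\delta)$.

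By the chain rule, the remainder part is a bounded combination of terms
$$D^aR(\hat\Sigma(w))\big[\Delta(w^{(j_1)}),\dots,\Delta(w^{(j_a)})\big].$$
Each has $L_p$ norm $O(L\delta^\beta)$ by Hölder's inequality. The polynomial part is a bounded combination of the forms in Lemma C.2, so its fluctuations are $O(\nu/\sqrt s)$.

By Lemma C.1, the mean of the polynomial part is a sum of terms
$$b_\pi h^{-c(\pi)}\mathcal L[P_\pi(v(t))].$$
If $c(\pi)<N$, every block of $\pi$ has size between $2$ and $N$, and $1\le|\pi|\le c(\pi)<N$. By (1), $P_\pi(v(t))$ is then a multiple of $t^{|\pi|}$, which $\mathcal L$ sends to zero. The other terms are $O((\mu/s)^N)$.

**Empirical bootstrap.** Let $n_i^j$ be the multiplicity of row $i$ in generation $j$, and put $w^j=n^j/s$. Given generation $j$, the count $n_i^{j+1}$ is binomial with mean $n_i^j$. Hence
$$\mathbb Ee^{\lambda n_i^{j+1}}\le\mathbb Ee^{(e^\lambda-1)n_i^j}.$$
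Since $n_i^1=1$, every exponential moment of $n_i^j$ is bounded uniformly in $s$ for $j\le N$. So $\max_in_i^j$ is $O(\log(es))$ in $L_{p\beta}$, and (5) gives $\|\Delta(w^j)\|_{L_{p\beta}}\lesssim\delta\log(es)$.

This bounds the remainder part and verifies the hypotheses of Lemma C.2. It remains to control the conditional mean of the polynomial part given the weights. By Lemma C.1, it is a sum of terms
$$b_\pi\sum_{j=1}^N(-1)^{j+1}\binom NjP_\pi(w^j).\tag{8}$$

*The mean of (8).* Choose $l$ independent uniform positions in generation $j$, and trace their ancestors back to generation 1. Given the resampling, $P_\pi(w^j)$ is the probability that these ancestors agree within each block of $\pi$.

The partition recording which lineages have merged is a Markov chain. At each step, the current blocks choose independent uniform labels in $\{1,\dots,s\}$, and blocks with equal labels merge. The initial choice of positions is the first step. Let $Q$ be the transition matrix, $\hat0$ the partition into singletons, and $\mathbf 1_\pi$ the indicator of the partitions at least as coarse as $\pi$. Then
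$$\mathbb EP_\pi(w^j)=(Q^j\mathbf 1_\pi)(\hat0).$$
Since $\mathbf 1_\pi(\hat0)=0$, the mean of (8) is $-b_\pi\,((I-Q)^N\mathbf 1_\pi)(\hat0)$.

An entry of $I-Q$ that lowers the number of blocks by $k\ge0$ is $O(s^{-\max(1,k)})$. Every contributing path has $N$ steps and loses at least $c(\pi)$ blocks. Since $1\le\mu\le s$, the mean is
$$O\big(\mu^{c(\pi)}s^{-\max(N,c(\pi))}\big)=O((\mu/s)^N).$$

*The fluctuation of (8).* Fix $j$ and put $U_k=s^{-1}\sum_i(n_i^j)^k$. This variable has bounded moments and is a function of $(j-1)s$ independent choices of parents.

Redraw the parent of one position $v$ in a generation $j'\le j$. This moves descendants from the old first-generation ancestor of $v$ to the new one. So $sU_k$ changes by at most the sum of two variables, each distributed as $(n^j_{\mathrm{anc}(v)})^k$. By exchangeability of the positions in generation $j'$, for every fixed $q$,
$$\mathbb E(n^j_{\mathrm{anc}(v)})^q=\mathbb E\sum_i\frac{n_i^{j'}}s(n_i^j)^q=\mathbb E\,n_1^{j'}(n_1^j)^q=O(1).$$
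Thus (6) gives $\|U_k-\mathbb EU_k\|_{L_q}=O(s^{-1/2})$ for every fixed $q$. Finally, $P_\pi(w^j)=s^{-c(\pi)}\prod_{B\in\pi}U_{|B|}$. By Hölder's inequality, the fluctuation of (8) is $O((\mu/s)^{c(\pi)}s^{-1/2})=O(s^{-1/2})$. ∎

### D.2 The upper bound in Theorem 2.1

If $r/s$ is below a small constant, apply Theorem 3.1 to Hermite aggregation with a Gaussian sketch, using $\max(p,2)$ in place of $p$. Otherwise return zero, which has error at most one. ∎

### D.3 Proof of Corollary 3.3

The hypothesis implies $r/s\to0$. First fix $\lambda\ge2$. By Section D.1, the remainder part and the mean of the polynomial part are $o(s^{-1/2})$.

Consider (7) for a polynomial term of degree $l\ge2$. If $J$ is a proper subset, one factor has norm $O(\delta+1/s)=o(1)$. Otherwise $k\ge2$, and Lemma 3.2 gives $O(r^{k-1})$ in place of $s^{k-1}\nu$. So all terms of degree at least two are $o(s^{-1/2})$ in $L_2$.

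Let $w^j$ be the weights of $\hat\Sigma_{s_j}$, so that $w^1$ is uniform on all $s$ rows. The linear term differs from $Df(\Sigma)[\hat\Sigma_s-\Sigma]$ by
$$\sum_{j\ge2}C_j\,Df(\Sigma)[\Delta(w^j-w^1)].$$
For large $s$ we have $|C_j|\lesssim\lambda^{-(j-1)}$ and $|w^j-w^1|\le s_j^{-1/2}$. By independence of the rows, the displayed sum has $L_2$ norm $O((\lambda s)^{-1/2})$, with a constant independent of $\lambda$. A diagonal argument lets $\lambda\to\infty$. ∎

### D.4 The upper bound in Theorem 2.3

All constants here are absolute. If $r/s$ exceeds a small constant, return zero. Otherwise use a Gaussian sketch and aggregate $m=\min(N,r)$ evaluations with sizes $s_j=s-(j-1)\lfloor s/(2m)\rfloor$. Then $s_j\ge s/2$ and
$$\sum_j|C_j|\le\frac{(8m)^{m-1}}{(m-1)!}\le C^m.$$

Apply the aggregation to $\tilde f(X)=f(X)\chi(\|X\|)$, where $\chi$ is one on $[0,2]$, zero on $[5/2,\infty)$ and linear in between. By Cauchy's estimates, $\tilde f$ is $C$-Lipschitz. The Gaussian Poincaré inequality then gives $\operatorname{Var}\tilde f(\hat\Sigma_{s_j})\le C/s$. So the estimator has standard deviation at most $C^m/\sqrt s$.

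Cauchy's estimates also bound the homogeneous Taylor terms of $f$ at $\Sigma$ by $|f_l(Y)|\le(\|Y\|/2)^l$. Considering $\|Y\|\le1$ and $\|Y\|>1$ separately gives
$$\Big|\tilde f(\Sigma+Y)-\sum_{l<2m}f_l(Y)\Big|\le3\|Y\|^{2m}.$$
Put $Y_k=\sum_{i\le k}(X_i-\Sigma)$. Integrating the tail bound in Vershynin (2018, Theorem 4.6.1) gives $\|Y_k\|_{L_q}\le C(\sqrt{kr}+r)$ for $q\le2r$. The Taylor remainder therefore contributes at most $(Cr/s)^m$ to the bias.

For $1\le l<2m$, the moment-cumulant formula shows that
$$\mathbb Ef_l(Y_k)=\sum_{j\le l/2}q_{lj}k^j$$
is a polynomial in $k$ of degree less than $m$. Its absolute value is at most $(Cr)^l$ at the integers $0\le k\le r$. Interpolate it in the variable $k/r$ at the points $k=i\lfloor r/m\rfloor$, $0\le i<m$. These nodes lie in $[0,1]$ and have equal spacing at least $1/(2m)$. The absolute values of the coefficients of all Lagrange basis polynomials thus sum to at most $(8m)^{m-1}/(m-1)!$. Hence $|q_{lj}|\le C^mr^{l-j}$.

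Now $\mathbb Ef_l(\hat\Sigma_k-\Sigma)=\sum_jq_{lj}k^{-(l-j)}$. Aggregation cancels the terms with $l-j<m$, and the remaining terms total at most $(Cr/s)^m$. This proves the bound when $m=N$. If $m=r<N$, then $(Cr/s)^r\le(Cr/s)2^{1-r}\le C/s$, which also suffices. ∎

## E Proof of Theorem 4.1 and Theorem 4.2

### E.1 Proof of Theorem 4.1

Here $\Sigma=\mathbb Ezz^\top$. Ridge optimality gives $|b-Ax^*|\le|b|$, so both diagonal blocks of $\Sigma$ have norm at most $1/2$. Hence $\|\Sigma\|\le1$.

For a weighted sketch, let $X=\hat\Sigma(w)$ and $E=X-\Sigma$. Using $A^\top(b-Ax^*)=\gamma x^*$, we obtain
$$H^{1/2}(\hat x_c-x^*)=2|b|\,(I+2E_{11})^{-1}E_{12},\qquad H^{1/2}(\hat x_h-x^*)=-2(I+2E_{11})^{-1}E_{11}H^{1/2}x^*.$$
Also $|H^{1/2}x^*|\le|b|$. For every $X\succeq0$,
$$I+2E_{11}=2X_{11}+\gamma H^{-1}\succeq(\gamma/\|H\|)I.$$
Insert the identity
$$(I+2E_{11})^{-1}=\sum_{l=0}^{K-1}(-2E_{11})^l+(I+2E_{11})^{-1}(-2E_{11})^K.$$
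After pairing with $u$ and dividing by $2^\beta|b|$, each error is a functional of $X$ that vanishes at $\Sigma$. It satisfies Assumption 1 for calls of order zero, with $L=\|H\|/\gamma$. Theorem 3.1 applies. ∎

### E.2 Proof of Theorem 4.2

We first show that a data-independent scheme cannot compensate for an unknown number of active columns.

**Lemma E.1.** For every $\alpha>0$ there are $\varepsilon\in(0,1/2)$ and $r_0$ such that the following holds for $r_0\le r\le s$. Let $h_0,h_1,\dots$ be i.i.d. centered Gaussian vectors of dimension at most $s$, with any covariance $\Gamma$. For $\gamma'>0$, put
$$\tau(d)=h_0^\top\Big(\gamma'I+\sum_{i=1}^dh_ih_i^\top\Big)^{-1}h_0.$$
If $d$ is independent and uniform on $\{0,\dots,r-1\}$, then $\mathbb P(|\tau(d)-1|<\varepsilon r/s)\le\alpha$.

*Proof.* Write $h_i=\Gamma^{1/2}\xi_i$ with standard Gaussian $\xi_i$. Then $\tau(d)=\xi_0^\top V_d\xi_0$, where
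$$V_d=\Gamma^{1/2}\Big(\gamma'I+\sum_{i=1}^dh_ih_i^\top\Big)^{-1}\Gamma^{1/2}$$
is independent of $\xi_0$ and $\xi_{d+1}$. The Sherman–Morrison formula gives
$$\tau(d)-\tau(d+1)=\frac{(\xi_0^\top V_d\xi_{d+1})^2}{1+\xi_{d+1}^\top V_d\xi_{d+1}}.\tag{9}$$
For $\lambda\ge1$, call $d$ *good* if
$$|\xi_0|^2\le\lambda s,\qquad(\xi_0^\top V_d\xi_{d+1})^2\ge|V_d\xi_0|^2/\lambda,\qquad\xi_{d+1}^\top V_d\xi_{d+1}\le\lambda\tau(d).$$

The first two conditions fail with probability at most $\lambda^{-1}$ and $\lambda^{-1/2}$ respectively. For the third, note that for nonzero $V\succeq0$,
$$\mathbb P(\xi^\top V\xi<x\operatorname{tr}V)\le e\,\mathbb Ee^{-\xi^\top V\xi/(x\operatorname{tr}V)}\le e(1+2/x)^{-1/2}\le2\sqrt x.$$
Apply this to $\xi_0$ with $x=\lambda^{-1/2}$, and apply Markov's inequality to the quadratic form in $\xi_{d+1}$. The third condition then fails with probability at most $2\lambda^{-1/4}+\lambda^{-1/2}$. So each $d$ is good with probability at least $1-5\lambda^{-1/4}$.

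Call $d$ *near* if $|\tau(d)-1|<\varepsilon r/s$. If $d$ is near and good, then $|V_d\xi_0|^2\ge\tau(d)^2/|\xi_0|^2\ge1/(4\lambda s)$, and (9) is at least $1/(10\lambda^3s)$. Since $\tau$ is nonincreasing, at most $1+20\lambda^3\varepsilon r$ indices are both near and good. Hence
$$\mathbb P(d\text{ is near})\le5\lambda^{-1/4}+20\lambda^3\varepsilon+1/r.$$
Choose $\lambda$, then $\varepsilon$, then $r_0$. ∎

**The term $(r/s)^N$.** Take $\alpha=1/(4N)$ in Lemma E.1, assume $r\ge r_0$, and put $\eta=\varepsilon r/s$. Let $g_0,g_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $d$ be uniform on $\{0,\dots,r-1\}$. For $\sigma\in[1,2]$, put
$$A_\sigma=n^{-1/2}\,[\sqrt\sigma\,g_0,\ g_1,\dots,g_d,\ 0,\dots,0].$$
For the Hessian sketch, take $b=A_1(A_1^\top A_1)^+e_1$, so that $A_\sigma^\top b=\sqrt\sigma e_1$. For the classic sketch, take $b=g_0/\sqrt n$.

Let $\tau_j$ be the variable in Lemma E.1 for $h_i=S_jg_i/\sqrt n$ and $\gamma'=\gamma_j$. Let $\tau_*$ be given by the same formula with $h_i=g_i/\sqrt n$ and $\gamma'=1$. By the Schur complement formula,
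$$\big[(A_\sigma^\top S_j^\top S_jA_\sigma+\gamma_jI)^{-1}\big]_{11}=\frac1{\gamma_j(1+\sigma\tau_j)}.$$
The first coordinate of the $j$-th solve is therefore $\sqrt\sigma/(1+\sigma\tau_j)$, multiplied by $1/\gamma_j$ in the Hessian case and by $\tau_j$ in the classic case. So the error $e(\sigma)$ in the first coordinate satisfies
$$\frac{e(\sigma)}{\sqrt\sigma}=\sum_{j=1}^N\frac{C_j'}{1+\sigma\tau_j}-\frac{c_*}{1+\sigma\tau_*},\tag{10}$$
where $c_*\in\{1,\tau_*\}$ and the $C_j'$ do not depend on $\sigma$.

Let $\sigma_i=1+i/N$ for $0\le i\le N$. Partial fractions give
$$\Phi(\tau):=\frac{\prod_{j=1}^N\frac{\tau-\tau_j}{1+\tau_j}}{\prod_{i=0}^N(1+\sigma_i\tau)}=\sum_{i=0}^N\frac{\alpha_i}{1+\sigma_i\tau}.$$
At each pole $\tau=-1/\sigma_i$, the numerator has absolute value at most one. Hence $|\alpha_i|\lesssim1$. Since $\Phi(\tau_j)=0$ for every $j$, equation (10) yields
$$\sum_{i=0}^N\alpha_i\frac{e(\sigma_i)}{\sqrt{\sigma_i}}=-c_*\Phi(\tau_*).\tag{11}$$
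The right side does not involve the coefficients of the scheme.

As $n\to\infty$, we have $\tau_*\to1$, $|b|\to1$ and $\|A_\sigma\|\to\sqrt\sigma$ in probability. Apply Lemma E.1 conditionally on each $(S_j,\gamma_j)$. For large $n$, with probability at least $1/2$, the norm constraints hold and
$$|\tau_*-1|\le\eta/2,\qquad|\tau_j-1|\ge\eta\quad(1\le j\le N).$$
On this event, $|\tau_*-\tau_j|/(1+\tau_j)\ge\eta/6$ for every $j$. Then (11) gives $\max_i|e(\sigma_i)|\gtrsim\eta^N$. Averaging over $i$, $d$ and the Gaussian vectors produces a deterministic admissible instance with expected error $\gtrsim(r/s)^N$.

**The term $s^{-1/2}$.** Let the first column of $A$ be $a=\sqrt{\sigma/n}\,g_0$, and let the other columns be zero. Take $b=a/|a|^2$ for the Hessian sketch and $b=a$ for the classic sketch. As $n\to\infty$, the target coordinate converges to $1/(1+\sigma)$ or $\sigma/(1+\sigma)$ respectively.

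The output depends on the data only through the vectors $S_ja$. As in Section B.2, these can be simulated from $Ns$ i.i.d. $\mathcal N(0,\sigma)$ samples. Le Cam's argument with $\sigma\in\{1,1+c/\sqrt{Ns}\}$ gives expected error $\gtrsim s^{-1/2}$. This also covers $r<r_0$, where $(r/s)^N\lesssim s^{-1/2}$. Taking the worse of the two instances proves the theorem. ∎
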